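# RecMax under Matrix Factorization: Tight Limits on Seeding at Fixed Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RECMAX asks for seed users whose ratings make a recommender system show a new product to as many other users as possible. Goyal and Lakshmanan proved it NP-hard to approximate within $n^{1-\epsilon}$ for neighborhood methods with $n$ users. They expected hardness to persist under matrix factorization and left that case open. We determine its approximability at every fixed rank $r\ge2$. In our model, user factors are frozen, at most $k$ seeds are chosen, an unrated product is recommended to nobody, and numbers are written in binary. Unless P=NP, the answer depends on how the product's vector is fitted. Under projection the threshold is 2: ratio $2+\epsilon$ is achievable, and no ratio below 2 is. Under least squares the best ratio is exactly $r$. Under ridge regression no finite ratio is achievable, although $r$ extra seeds suffice to reach $\mathrm{OPT}/r-1$ users in polynomial time.

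**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems
**General Terms:** Algorithms, Theory.
**Keywords:** Recommender Systems, Matrix Factorization, Seed Selection, Hardness of Approximation.

## 1. INTRODUCTION

A company launching a product can give samples to a few users of a recommender system (RS). Their ratings change the system's predictions, and the product may then enter the recommendation lists of many others. Goyal and Lakshmanan [12] called the problem of choosing these users RECMAX. For User-based and Item-based filtering, they ruled out an approximation ratio of $n^{1-\epsilon}$ unless P=NP.

How far does this result extend? Many systems use matrix factorization, in which users and items are vectors of a small dimension $r$. The authors of [12] considered it very likely that RECMAX remains hard to approximate there, and they posed its study as an open problem. Their reductions store an arbitrary graph in the similarities, for which a model of fixed rank has no evident room.

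We answer the question for three standard ways of adding an item to a trained factorization. As in the abstract, user factors are frozen, the budget is an upper limit, and an unrated product reaches nobody. The table gives our bounds for every fixed $r\ge2$, with numbers in binary.

| Fitting rule | Polynomial-time ratio | NP-hard ratio |
|---|---|---|
| Projection | $2+\epsilon$ (Theorem 6) | below $2$ (Theorem 5) |
| Least squares | $r$ (Theorem 1) | below $r$ (Theorem 2) |
| Ridge regression | none, unless P=NP | any finite ratio (Theorem 3) |

Thus the $n^{1-\epsilon}$ bound can be strengthened to total inapproximability under one rule, while it fails under the other two. Our contributions are as follows.

- Under least squares, some $r$ seeds always reach a $1/r$ fraction of what any budget can reach (§4).
- We prove the lower bounds in the table, even when all seeds give the same high rating. If the rank is part of the input, least squares also admits no finite ratio unless P=NP (§5).
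- We match the lower bound for projection, using a search that makes the most influential fractional coordinates of a linear program equal to $1/2$. For ridge regression at fixed rank, we reach $\mathrm{OPT}/r-1$ users with $r$ extra seeds (§6).

Earlier work is discussed in §2 and the model is defined in §3. Open questions appear in §7.

## 2. RELATED WORK

**Seeding:** The closest work is [12], whose reductions pass through the Maximum Encirclement Problem. Bazgan et al. [2] studied that problem as influence maximization with unanimity thresholds, obtaining $n^{1-\epsilon}$ hardness and a $2^k$-approximation. We know of no earlier approximation bound for RECMAX under matrix factorization.

**Factorization Models:** Anava et al. [1] choose raters for a new item, and Biswas et al. [4] choose items for a new user. Both freeze the other factors, as we do, but both minimize estimation error. Dean et al. [6] ask which items a user can reach by changing her own ratings. Li et al. [16] optimize injected profiles by gradient methods. In RECMAX, the profiles and ratings are given, and only the set of raters is chosen.

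**Regression on Subsets:** Lemma 2 is a classical identity of Jacobi; see Ben-Tal and Teboulle [3]. Moitra and Rohatgi [18] compute, in fixed dimension, how much data must be fractionally removed to zero out one regression coefficient. They use the fact that fixing the fit makes the constraints on the weights linear, so that few weights need be fractional. We borrow this for Theorem 7. Our problem has integral choices and many thresholds at once. Theorem 4 adapts the modified Vandermonde constructions of Khachiyan [14] and Erickson [10].

## 3. BACKGROUND AND PROBLEM STUDIED

Let $V$ be a set of $n$ users. In a factorization of rank $r$ [15], user $v$ has a vector $p_v\in\mathbb Q^r$ and a baseline $b_v$. If the new product $\rho$ has vector $q$, the predicted rating is
$$\hat R(v,\rho)=b_v+p_v\cdot q.$$
Following [12], we are given the rating $R(v,\rho)$ that $v$ would provide as a seed, and a threshold $\theta_v$ that the prediction must exceed. Put
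$$y_v=R(v,\rho)-b_v,\qquad \tau_v=\theta_v-b_v.$$
The product has no prior ratings. We assume $\tau_v\ge0$, so that it is recommended to nobody when $q=0$.

Given seeds $S$, the RS keeps the user parameters fixed and chooses $q(S)$ to minimize one of the following losses. Ties are broken by minimum Euclidean norm.

- **Least squares:** $\sum_{u\in S}(y_u-p_u\cdot q)^2$.
- **Ridge regression:** the least-squares loss plus $\lambda\|q\|^2$, for a fixed rational $\lambda>0$.
- **Projection:** the least-squares loss plus $\sum_{u\notin S}(p_u\cdot q)^2$.

Projection replaces missing ratings by baselines, as in SVD fold-in [19]. Writing $+$ for the pseudoinverse, it gives
$$q(S)=\sum_{u\in S}g_u,\qquad g_u=y_u\Big(\sum_{v\in V}p_vp_v^\top\Big)^{+}p_u. \tag{1}$$

**Problem Studied.** A vector $q$ *clears* the users in $C(q)=\{v:p_v\cdot q>\tau_v\}$. Seeds do not count as hits, so the set of users hit by $S$ is $H(S)=C(q(S))\setminus S$. The *hit score* is $f(S)=|H(S)|$.

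**PROBLEM 1 (RECMAX).** *Given the user data as binary rationals and a budget $k$, find $S\subseteq V$ with $|S|\le k$ that maximizes $f(S)$.*

The statement in [12] asks for $k$ seeds. We allow part of the budget to go unspent, which matters because $f$ is not monotone. The optimum is denoted $\mathrm{OPT}_k$, or OPT. An algorithm has *ratio* $\alpha$ if it always achieves $f(S)\ge\mathrm{OPT}/\alpha$.

The family $\mathcal C=\{C(q):q\in\mathbb R^r\}$ is determined by an arrangement of $n$ hyperplanes. For fixed $r$, it has $n^{O(r)}$ members and can be listed in polynomial time [8].

## 4. DO MORE SEEDS HELP?

Under least squares, a budget above $r$ gains at most a factor of $r$. This follows from two geometric facts.

**LEMMA 1.** *If $q$ lies in the convex hull of a finite set $Q\subset\mathbb R^r$, there are $q^1,\dots,q^r\in Q$, not necessarily distinct, with $C(q)\subseteq\bigcup_j C(q^j)$.*

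PROOF. Since $C(0)=\emptyset$, assume $q\ne0$. Take the largest $t\ge1$ for which $tq$ lies in the hull. The $\tau_v$ are nonnegative, so $C(q)\subseteq C(tq)$. The point $tq$ lies in a face of dimension at most $r-1$. By Carathéodory's theorem, it is a convex combination of $r$ points of $Q$. A linear inequality that holds at a convex combination holds at one of the points combined. □

Call $B\subseteq V$ *independent* if the vectors $p_u$, $u\in B$, are linearly independent.

**LEMMA 2 (JACOBI).** *Under least squares, $q(S)$ is a convex combination of the vectors $q(B)$ over independent sets $B\subseteq S$.*

PROOF. Let the vectors of $S$ span a space of dimension $d$. If $d=0$, take $B=\emptyset$. Otherwise use orthonormal coordinates in this space, which contains all the minimum-norm solutions in question. Let $X$ have rows $p_u$, $u\in S$, and let $X^{(j)}$ be $X$ with column $j$ replaced by $y$. By Cramer's rule and the Cauchy–Binet formula,
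$$q_j(S)=\frac{\det(X^\top X^{(j)})}{\det(X^\top X)}=\frac{\sum_B\det X_B\det X_B^{(j)}}{\sum_B(\det X_B)^2}=\frac{\sum_B(\det X_B)^2\,q_j(B)}{\sum_B(\det X_B)^2},$$
where $B$ ranges over the independent $d$-subsets of $S$. □

**THEOREM 1.** *Under least squares, $\mathrm{OPT}_k\le r\cdot\mathrm{OPT}_{\min(k,r)}$. Hence ratio $r$ is achievable in polynomial time for every fixed $r$.*

PROOF. Let $S$ be optimal. Lemmas 1 and 2 give independent sets $B_1,\dots,B_r\subseteq S$ whose vectors $q(B_j)$ together clear $C(q(S))$. A user in $H(S)$ belongs to no $B_j$, so $f(S)\le\sum_jf(B_j)$. Each $B_j$ has at most $\min(k,r)$ members. The algorithm tries all such sets. □

## 5. COMPLEXITY OF RECMAX

We now show that Theorem 1 is optimal, and prove the other lower bounds. Three of the reductions start from the following helper problem.

**PROBLEM 2 (ZERO-SUM).** *Given distinct nonzero integers $a_1,\dots,a_\nu$ and an integer $2\le\kappa\le\nu$, decide whether some $\kappa$ of them sum to zero.*

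ZERO-SUM is NP-hard, and W[1]-hard with parameter $\kappa$. Indeed, both statements hold for deciding whether $\kappa$ out of $\nu$ distinct sets partition a ground set [7, 11]. Read the indicator vectors of the sets and of the ground set as integers $x_u$ and $B$ in base $\nu+1$, and put $a_u=\kappa x_u-B$. No carries occur, so zero-sum $\kappa$-sets correspond to partitions. The $a_u$ are distinct. They are nonzero because $\kappa x_u$ has digits $0$ and $\kappa$, whereas $B$ has only the digit $1$.

We use two conventions. First, an *inert* user has a threshold above every prediction that a seed set can produce. By Cramer's rule, a threshold of polynomial bit length suffices.

Second, we specify only $p_u$, $y_u$ and $\tau_u$. Multiplying all $y_u$ and $\tau_u$ by one positive number changes no hit set, so we can scale them into $[-\frac12,\frac12]$ and set $b_u=4-y_u$. Then every seed gives rating 4, and all baselines and thresholds lie in $[3,5]$. Every user may be chosen as a seed.

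**THEOREM 2.** *Under least squares, for every fixed $r\ge2$, it is NP-hard to achieve any ratio below $r$. Moreover, for every $k>r$ there is an instance with $\mathrm{OPT}_k=r\cdot\mathrm{OPT}_{k-1}>0$.*

The construction has $r$ types of target users, who compete for shares of a nearly fixed total. A zero-sum set balances the shares so that all types are cleared. Every other feasible choice clears at most one type.

PROOF. Given a ZERO-SUM instance, put
$$M=r+\kappa+\sum_ua_u^2\ge6,\qquad L=M^5,\qquad k=\kappa+r-1<M.$$
We use the coordinates $x_i=L^iq_i$, and describe a user by the linear form $p_u\cdot q$. Set
$$t_1=M^{-2},\qquad t_2=\dots=t_r=\frac1{r-1+1/\kappa+M^{-4}}.$$
All $t_i$ are at least $M^{-2}$. Fix any $m\ge1$ and create the following users.

- For each $a_u$, an inert *number user* with form $La_u\sum_ix_i+x_1$ and $y_u=La_u$.
- For $i=2,\dots,r$, an inert *anchor* with form $x_i$ and $y=0$.
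- For $i=1,\dots,r$, $m$ *targets of type $i$*, with form $L^{-i}x_i$, $y=0$ and $\tau=L^{-i}t_i$.

Type $i$ is cleared exactly when $x_i>t_i$.

*The fit.* Let $|S|\le k$, and let $G$ be the set of number users in $S$. If $G=\emptyset$, then $q(S)=0$ and nobody is hit. Otherwise put
$$s=\sum_Ga_u,\qquad A=\sum_Ga_u^2,\qquad g=|G|-s^2/A.$$
Here $|s|\le A\le M$. Also $gA$ is a nonnegative integer, so $g=0$ or $g\ge1/M$. Completing the square turns the loss into
$$L^2A\,(\beta\cdot x-1)^2+\sum_iw_ix_i^2, \tag{2}$$
where
$$\beta=\Big(1+\frac{s}{LA},1,\dots,1\Big),\qquad w_i=h_i+n_iL^{-2i}.$$
Here $n_i\le M$ counts the seeded targets of type $i$, and $h_1=g$. For $i\ge2$, $h_i$ is $1$ if anchor $i$ is seeded and $0$ otherwise. Since $|\beta_1-1|\le1/L$, we have $0<\beta_i/\beta_j^2\le2$ for all $i,j$.

If all $w_i$ are positive, setting the gradient of (2) to zero gives
$$x_i=\frac{\beta_i}{w_iD},\qquad D=\frac1{L^2A}+\sum_j\frac{\beta_j^2}{w_j}. \tag{3}$$
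In particular, $x_i\le2w_j/w_i$ for all $i,j$.

*A zero-sum $\kappa$-set clears all types.* Seed it together with the anchors. Then $\beta=(1,\dots,1)$ and $w=(\kappa,1,\dots,1)$, so
$$D<r-1+1/\kappa+M^{-4}<r.$$
Hence $x_i=1/D>t_i$ for $i\ge2$, and $x_1>1/(\kappa r)>t_1$. The score is $rm$.

*Any other nonempty $G$ clears at most one type.* There are three cases.

1. Some $w_i$ is zero. Let $O=\{i:w_i=0\}$. The minimizers of (2) are the vectors supported on $O$ with $\beta\cdot x=1$. Minimizing $\|q\|^2=\sum_iL^{-2i}x_i^2$ among them gives
$$x_i=\frac{\beta_iL^{2i}}{\sum_{j\in O}\beta_j^2L^{2j}}\qquad(i\in O).$$
Thus $x_i\le2/L^2<t_i$ unless $i=\max O$.

2. All $w_i$ are positive, but some $h_i$ is zero. Let $j$ be the largest index with $h_j=0$, so that $w_j\le ML^{-2j}$. Consider $i\ne j$. If $h_i>0$, then $w_i\ge1/M$. If $h_i=0$, then $i<j$ and $w_i\ge L^{-2i}$. Either way, $x_i\le2w_j/w_i\le2M^2/L^2<t_i$.

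3. All $h_i$ are positive. Then all anchors are seeded, so $|G|\le\kappa$. As $G$ is not a zero-sum $\kappa$-set, $g\le\kappa-1/M$, and so $w_1\le\kappa-1/(2M)$. Therefore
$$\frac{\beta_1^2}{w_1}\ge\frac1\kappa+\frac1{2M^3}-\frac2L,\qquad\sum_{j\ge2}\frac1{w_j}\ge r-1-\frac1L.$$
Since $1/(2M^3)-3/L\ge M^{-4}$, we get $D\ge1/t_2$. For $i\ge2$ we have $w_i\ge1$, so (3) gives $x_i\le t_i$.

Hence $\mathrm{OPT}=rm$ on yes-instances and $\mathrm{OPT}\le m$ on no-instances.

For the last claim, take any yes-instance with $\kappa=k-r+1$. With budget $k-1$, case 3 forces $|G|<\kappa$, and cases 1 and 2 are unchanged. So $\mathrm{OPT}_{k-1}\le m$, and Theorem 1 gives equality. □

Ridge regression behaves differently. Its penalty acts like an anchor that cannot be left out of the seed set, and Lemma 2 fails.

**THEOREM 3.** *Under ridge regression, for all fixed $\lambda>0$, $r\ge2$ and $0<\epsilon<1$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge n-n^\epsilon$.*

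PROOF. It suffices to treat $r=2$, since we can pad with zero coordinates. Given a ZERO-SUM instance, put $k=\kappa$ and $\gamma=1/(\lambda+\sum_ua_u^2)<1$. For each $a_u$, create an inert number user with $p_u=(a_u,1)$ and $y_u=1$. Add $m=\nu^{\lceil1/\epsilon\rceil}$ targets with
$$p=(0,1),\qquad y=0,\qquad\tau=\frac{\kappa-\gamma}{\kappa-\gamma+\lambda}.$$
Suppose $S$ consists of number users $G$ and $j$ targets, and define $s$ and $A$ as before. Minimizing the loss over $q_1$ leaves
$$g\,(1-q_2)^2+(\lambda+j)\,q_2^2,\qquad g=|G|-\frac{s^2}{\lambda+A}\ge0.$$
Thus $q_2=g/(g+\lambda+j)$. A zero-sum $\kappa$-set has $g=\kappa$ and hits all $m\ge n-n^\epsilon$ targets. On a no-instance, every feasible set has $g\le\kappa-\gamma$ and hits nobody. □

The next result shows that Theorem 1 needs a fixed rank.

**THEOREM 4.** *Under least squares with $r$ part of the input, for every fixed $0<\epsilon<1$, distinguishing $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge n-n^\epsilon$ is NP-hard, and W[1]-hard with parameter $r$.*

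PROOF. Given a ZERO-SUM instance, put $r=k=\kappa$ and $L=(1+\max_u|a_u|)^r$. Create inert number users with
$$p_u=\big(L,\ La_u,\ \dots,\ La_u^{r-2},\ a_u^r+\tfrac12a_u^{r-1}\big),\qquad y_u=a_u^{r-1}.$$
Add $\nu^{\lceil1/\epsilon\rceil}$ targets with $p=(0,\dots,0,1)$, $y=0$ and $\tau=1$. For an independent set $B$, the vector $q(B)$ satisfies $p_u\cdot q=y_u$ for all $u\in B$. There are three cases.

1. If $B$ contains a target, then $q_r(B)=0$.

2. Suppose $B$ consists of $j<r$ number users. The polynomial $X^{r-1}-X^{r-1-j}\prod_B(X-a_u)$ has degree at most $r-2$ and takes the value $y_u$ at each $a_u$, $u\in B$. The absolute values of its coefficients sum to at most $L$. Dividing them by $L$ and appending a zero gives an exact solution of norm at most 1. So $q_r(B)\le1$.

3. For any $r$ number users with sum $s$, the equations are equivalent to the identity
$$q_r\big(X^r+\tfrac12X^{r-1}\big)-X^{r-1}+L\sum_{i<r}q_iX^{i-1}=q_r\prod_B(X-a_u).$$
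Comparing coefficients gives a unique solution, with $q_r=1/(s+\frac12)$. This equals 2 if $s=0$ and is below 1 otherwise.

A zero-sum $r$-set therefore hits every target. On a no-instance, Lemma 2 gives $q_r(S)\le1$ for every $S$. □

**THEOREM 5.** *Under projection, for every fixed $r\ge2$, it is NP-hard to achieve any ratio below 2.*

PROOF. Again take $r=2$. We reduce from SUBSET SUM [11], with positive integers $a_1,\dots,a_\nu$ and target sum $B$. Put $k=\nu+1$ and $N=\nu+2m$, for any $m\ge1$. Create:

- inert number users with $p_u=(1,0)$ and $y_u=a_u$;
- one inert anchor with $p=(0,1)$ and $y=(B+1)(2m+1)/N$;
- $m$ targets with $p=(1,1)$, $y=0$ and $\tau=(2B+\frac12)/N$;
- $m$ targets with $p=(-1,1)$, $y=0$ and $\tau=1/(2N)$.

The matrix inverted in (1) is $\mathrm{diag}(N,2m+1)$. Hence $q(S)=(s,(B+1)z)/N$, where $s$ is the sum of the seeded numbers and $z\in\{0,1\}$ indicates the anchor. Both types are cleared exactly when $z=1$ and $s=B$. So $\mathrm{OPT}=2m$ on yes-instances and $\mathrm{OPT}\le m$ otherwise. □

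**Discussion.** Theorems 2, 3 and 5 rely on binary encoding, as the hardness of KNAPSACK does. At fixed rank, this is unavoidable unless P=NP. Suppose the entries of $p_u$ and $y_u$ are polynomially bounded integers. For each $P\in\mathcal C$, dynamic programming lists all attainable tuples
$$\Big(\sum_Sp_up_u^\top,\ \sum_Sy_up_u,\ |S|,\ |S\cap P|\Big). \tag{4}$$
A tuple determines $q(S)$, and it determines $f(S)$ whenever $C(q(S))=P$. This solves the problem exactly in polynomial time.

## 6. ALGORITHMS

Below, to *guess* an object means to try all of its polynomially many values and keep the best feasible result.

**Projection.** Extend (1) to $w\in[0,1]^V$ by $q(w)=\sum_uw_ug_u$. We would like to round a fractional solution so that each prediction is as likely to rise as to fall. Coordinates equal to $1/2$ can be rounded with this symmetry. We therefore look for a solution in which they outweigh all other fractional coordinates.

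Call $w$ *$K$-good* for a linear order on $V$ if its first $K$ fractional coordinates in that order equal $1/2$. If it has fewer than $K$, all of them must equal $1/2$.

**LEMMA 3.** *Fix $t\ge0$ and $K\ge1$. We are given $t$ linear orders on $V$ and a set $\Pi\subseteq[0,1]^V$ defined by strict or weak rational linear inequalities. In polynomial time, we can either find a point of $\Pi$ that is $K$-good for all $t$ orders, or correctly report that $\Pi$ has no 0/1 point.*

PROOF. We use induction on $t$. The case $t=0$ is linear programming.

For $t\ge1$, the *signature* of a point records the positions of its first $K$ fractional coordinates in each of the first $t-1$ orders. There are at most $(n+1)^{(t-1)K}$ signatures.

Suppose two points are $K$-good for these orders and have the same signature. Then their midpoint is also $K$-good for them. To see this, fix an order and consider the initial segment ending at the $K$th recorded position, or all of $V$ if fewer are recorded. On this segment both points equal $1/2$ at the recorded positions and are integral elsewhere. So the midpoint takes values in $\{0,\frac12,1\}$ there, and it keeps all the recorded halves.

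For $j=1,\dots,n$, we maintain a list of 0/1 assignments to the first $j$ coordinates of order $t$. Each has a *witness*: a point of $\Pi$ that extends it and is $K$-good for the first $t-1$ orders. Start from the empty assignment. At each step, extend every assignment by 0 and by 1, and apply the inductive algorithm with those coordinates fixed. Keep the extensions for which it returns a point.

A prefix of a 0/1 point of $\Pi$ is never discarded. So if the list becomes empty, we report that there is no such point. If it is nonempty at $j=n$, we return a member, which is trivially $K$-good.

We stop early if the list exceeds $(n+1)^{tK}$ entries. Then more than $(n+1)^K$ witnesses share a signature. A Hamming ball of radius $K-1$ has at most $(n+1)^K$ points, so two of their assignments differ in at least $K$ positions. Return the midpoint of these two witnesses. It lies in $\Pi$ and is $K$-good for the first $t-1$ orders. Its first $j$ coordinates in order $t$ lie in $\{0,\frac12,1\}$ and include $K$ halves, so it is $K$-good for order $t$ too.

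There are at most $2n(n+1)^{tK}$ recursive calls, and the depth is constant. □

For a user $v$, put $\alpha_v(u)=p_v\cdot g_u$. The *two orders of $v$* are an ordering of $V$ by increasing $\alpha_v$ and its reverse. Using both will let us respect the budget exactly.

We also need Erdős's Littlewood–Offord inequality [9]. Give independent uniform signs to $\ell$ reals of magnitude at least $\Delta/2>0$. Then their sum lies in any given half-open interval of length $\Delta$ with probability at most $2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le1/\sqrt\ell$.

**LEMMA 4.** *For fixed $r$, $z\ge1$ and $c\ge0$, there are constants $K$ and $E$ with the following property. Let $Z,U_1,\dots,U_c\subseteq V$ with $1\le|Z|\le z$. Suppose $w\in[0,1]^V$ has integer sum, $q(w)$ clears $Z$, and $w$ is $K$-good for the two orders of every $v\in Z$. Then we can find in polynomial time a set $T$ in the support of $w$ with*
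$$|T|=\sum_uw_u,\qquad|Z\cap C(q(T))|\ge\frac{|Z|}2,\qquad|U_j\setminus T|\ge\sum_{u\in U_j}(1-w_u)-E\quad\text{for all }j.$$

PROOF. Put $d=r+1+c$, $\ell=(2dz)^2+1$, $K=2\ell z$ and $E=2zK+d$. Let $J$ consist of the coordinates that are among the first $K$ fractional ones in some order. They all equal $1/2$, and $|J|\le2zK$. Let $F$ be the set of other fractional coordinates.

*Rounding $F$.* Vary the coordinates in $F$ within $[0,1]$, preserving $q(w)$, the total sum, and the sum over each $U_j$. These are $d$ linear equations, so a vertex $w'$ of the resulting polytope has at most $d$ fractional coordinates in $F$. Their sum is a multiple of $1/2$. Replace them by values in $\{0,\frac12,1\}$ with the same sum, obtaining $w''$.

Let $\Delta_v=\max_F\alpha_v-\min_F\alpha_v$, or $0$ if $F=\emptyset$. The last step changed at most $d$ coordinates, all in $F$, and the changes sum to zero. Hence
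$$|p_v\cdot q(w'')-p_v\cdot q(w)|\le d\Delta_v. \tag{5}$$

*Pairing the halves.* The vector $w''$ has an even number of halves, and at most $E$. Suppose $F\ne\emptyset$, and let $v\in Z$. The $K$ lowest and $K$ highest fractional coordinates of $w$ in the order of $\alpha_v$ lie on opposite sides of $F$. So a low one and a high one differ in $\alpha_v$ by at least $\Delta_v$. Since $K=2\ell z$, we can greedily choose $\ell$ such pairs for each $v$, all disjoint. Pair all remaining halves arbitrarily.

Let $T$ contain the ones of $w''$ and one independent uniform choice from each pair. Then $|T|=\sum_uw_u$, and $T$ lies in the support of $w$. Its indicator differs from $w'$ in at most $E$ coordinates, which gives the bounds for the $U_j$.

*Clearing half of $Z$.* The variable $X_v=p_v\cdot q(T)-p_v\cdot q(w'')$ is a sum of independent terms $\pm(\alpha_v(u)-\alpha_v(u'))/2$, one for each pair. By symmetry, $\Pr[X_v\ge0]\ge1/2$. If $\Delta_v>0$, condition on all pairs except the $\ell$ chosen for $v$. Erdős's inequality gives
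$$\Pr[0\le X_v<d\Delta_v]\le d/\sqrt\ell<1/(2z).$$
This bound is trivial if $\Delta_v=0$. By (5), $v$ is cleared whenever $X_v\ge d\Delta_v$. So the expected number of cleared users in $Z$ exceeds $(|Z|-1)/2$, and some outcome clears at least $|Z|/2$. We try all outcomes, of which there are at most $2^{E/2}$. □

To pass from constantly many users to all of them, we use two standard facts. Both hold for fixed $r$ and $\epsilon>0$.

- *Sampling* [21]. There is a constant $z$ such that every nonempty $H\subseteq V$ has a nonempty subset $Z$ of size at most $z$ with $\big|\,|Z\cap C|/|Z|-|H\cap C|/|H|\,\big|\le\epsilon$ for all $C\in\mathcal C$.
- *Cuttings* [5, 17]. There is a constant $c$ such that, given nonnegatively weighted hyperplanes, we can cover $\mathbb R^r$ in polynomial time by at most $c$ relatively open convex polyhedra, called cells, each crossed by at most an $\epsilon$ fraction of the weight. A hyperplane crosses a cell if it meets the cell without containing it. The cells are the relatively open faces of the simplices of a cutting.

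**THEOREM 6.** *Under projection, for all fixed $r$ and $\epsilon>0$, ratio $2+\epsilon$ is achievable in deterministic polynomial time.*

PROOF. Let $S^*$ be optimal, $H=H(S^*)$ and $h=|H|>0$. It suffices to achieve score $(\frac12-3\epsilon)h$ for each small $\epsilon$. Take $z$ and $c$ from the two facts, and let $E$ be the corresponding constant of Lemma 4. Guess $h$ and $|S^*|$.

*Case $h\le E/\epsilon$.* Guess $H$. Let $\Pi$ require that $\sum_uw_u=|S^*|$, that $q(w)$ clear $H$, and that $w$ vanish on $H$. It contains the indicator of $S^*$. Apply Lemmas 3 and 4 with $Z=H$ and no sets $U_j$, using the constants for $\lceil E/\epsilon\rceil$ users. The resulting $T$ avoids $H$ and clears at least half of it.

*Case $h>E/\epsilon$.* Here we must avoid using the intended audience as seeds. Guess $P=C(q(S^*))$ and a sample $Z$ of $H$. Define
$$\mu_w(U)=\sum_{v\in U\cap P}(1-w_v).$$
Let $\Pi$ require that $\sum_uw_u=|S^*|$, that $q(w)$ clear $Z$, that $\mu_w(V)=h$, and that
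$$\mu_w(C)\ge\Big(\frac{|Z\cap C|}{|Z|}-\epsilon\Big)h\qquad\text{for all }C\in\mathcal C. \tag{6}$$
These are polynomially many linear constraints, and the indicator of $S^*$ satisfies them. So Lemma 3 finds $w\in\Pi$ that is $K$-good for the two orders of every user in $Z$.

For $v\in P$, give the hyperplane $p_v\cdot q=\tau_v$ weight $1-w_v$, and compute a cutting. For each cell $\sigma$, let $U_\sigma$ be the set of users in $P$ cleared at every point of $\sigma$. Apply Lemma 4 with these sets to obtain $T$.

Let $\sigma$ contain $q(T)$. If $q(T)$ clears $v\in P$, then either $v\in U_\sigma$ or the hyperplane of $v$ crosses $\sigma$. Since $q(T)$ clears at least half of $Z$, inequality (6) gives
$$f(T)\ge|U_\sigma\setminus T|\ge\mu_w(U_\sigma)-E\ge\mu_w(C(q(T)))-\epsilon h-E\ge\big(\tfrac12-3\epsilon\big)h.\qquad\square$$

**Ridge regression.** We finish by showing that Theorem 3 does not survive a small increase in the budget.

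**THEOREM 7.** *Under ridge regression, for every fixed $r$, we can find in polynomial time a set $T$ with $|T|\le k+r$ and $f(T)\ge\mathrm{OPT}_k/r-1$.*

PROOF. For $w\in[0,1]^V$, now define
$$q(w)=\Big(\lambda I+\sum_uw_up_up_u^\top\Big)^{-1}\sum_uw_uy_up_u.$$
Fix all coordinates except $w_u$, and let $A$ and $q^0$ be the matrix in parentheses and the fit at $w_u=0$. The Sherman–Morrison formula [13] gives
$$q(w)=q^0+\frac{w_u}{1+w_u\,p_u^\top A^{-1}p_u}\,(y_u-p_u\cdot q^0)\,A^{-1}p_u.$$
So $q(w)$ moves monotonically along a segment. By induction, it is a convex combination of the vectors $q(T)$ over all roundings $T$ of its fractional coordinates.

Let $S^*$ be optimal, put $q^*=q(S^*)$, and guess $P=C(q^*)$. Let $\phi_u$ be the contribution of user $u$ to the tuple (4). These vectors have constant dimension.

*The candidates.* We use the standard tiling of a zonotope [20], in linear programming form. Number the users $1,\dots,n$. For sufficiently small $\delta>0$, consider maximizing $\sum_u\delta^uw_u$ over $w\in[0,1]^V$ subject to $\sum_uw_u\phi_u=\sum_{S^*}\phi_u$.

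This program has an optimal basis $J$, which indexes a basis of the span of the $\phi_u$. A variable outside $J$ equals 1 if its reduced cost is positive, and 0 if it is negative. Writing $\phi_u=\sum_{j\in J}c_{uj}\phi_j$, that cost is $\delta^u-\sum_jc_{uj}\delta^j$. This is a nonzero polynomial in $\delta$, whose sign is that of its lowest-order term. Thus the set $I(J)$ of nonbasic ones can be computed from $P$ and $J$ alone.

The algorithm guesses $J$ and tries every set $I(J)\cup J'$ with $J'\subseteq J$ and size at most $k+r$.

*The analysis.* The optimal point of the program has $q(w)=q^*$. Vary its coordinates in $J$, preserving $\sum_Pw_u$ and the $r$ equations
$$\sum_uw_u(y_u-p_u\cdot q^*)\,p_u=\lambda q^*,$$
which say that $q(w)=q^*$. Take a vertex that minimizes $\sum_uw_u$. It has sum at most $k$ and at most $r+1$ fractional coordinates. Rounding all of them up adds less than $r+1$, so its support $T^+$ satisfies
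$$|T^+|\le k+r,\qquad|T^+\cap P|\le|S^*\cap P|+r.$$
The algorithm tries every rounding of this vertex. By Lemma 1, some $r$ roundings $T_1,\dots,T_r\subseteq T^+$ together clear $P$. Therefore
$$\sum_jf(T_j)\ge|P\setminus T^+|\ge\mathrm{OPT}_k-r.\qquad\square$$

## 7. CONCLUSIONS AND FUTURE WORK

We studied RECMAX when a new product is added to a frozen factorization. In the model of §3, at every fixed rank $r\ge2$ and unless P=NP, its approximation threshold is 2 under projection, $r$ under least squares, and infinite under ridge regression. The hardness found in [12] therefore depends on the fitting rule, and a regularization term alone separates a constant ratio from total inapproximability.

Several questions remain. First, we do not know whether the factor $r$ or the $r$ extra seeds in Theorem 7 can be reduced. Second, the algorithms of §6 have large exponents. They locate the limits of polynomial time, and practical versions would need further ideas. Finally, our results do not cover products with prior ratings, or systems that retrain the user factors after the campaign.
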